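\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{Corr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\unb}{\mathrm{unb}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lemma}{Lemma}

\title{\LARGE\textbf{The price of an unknown control variate coefficient for the Moment Generating Function: a five-halves moment law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The optimal coefficient of a control variate has to be learned from the data. For every source distribution, we find the minimax rate of the resulting loss in estimating a Moment Generating Function, and the exact constant whenever this rate is $1/n$. The critical moment of the control is of order $5/2$, against order $4$ for unbiased estimators. The loss vanishes uniformly over large arguments for sources in the Gumbel domain of attraction, but not for those in the Weibull domain.
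\vspace{15pt}

\section{Introduction}\label{sec:intro}

The Moment Generating Function (MGF) $M(u)=\E[\exp(uT)]$ of a target variable $T$ is usually estimated by the sample mean $\widehat M_n(u)$ of $\tilde T(u)=\exp(uT)$. As $u$ grows, this mean rests on fewer and fewer observations. \citet{BMBN} propose to stabilise it with a paired source variable $S$ whose MGF $G$ is known, using $\tilde S(u)=\exp(uS)$ as a control variate. With the optimal coefficient, the variance is multiplied by $1-\corr(\tilde T(u),\tilde S(u))^2$, and they study this factor for large $u$ with Extreme Value Theory (EVT).

The optimal coefficient depends on the unknown joint law. \citet{BMBN} observe that the error of its plug-in estimate involves fourth moments of the exponentiated data and can turn the gain into a loss. They leave open whether another strategy avoids this. The underlying question is how much of the promised reduction can be obtained by any estimator at all.

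Earlier answers concern particular estimators. Least squares has the same limit law as the optimal control variate estimator for each fixed distribution with two moments \citep{Nelson,GS}, a statement that is not uniform and does not control the mean squared error. For Gaussian data, least squares multiplies the optimal variance by $(n-2)/(n-3)$ \citep{LW}. \citet[Theorem~5]{ZBC} expand the risk of truncated least squares to second order, for sub-Gaussian controls and residuals with four moments. \citet{Mani} compute the exact variance of a cross-fitted estimator under fourth moment conditions. The minimax theory of \citet{Blanchet} treats a different problem, namely integration over Sobolev classes. We know of no result that identifies the smallest possible loss for a general control.

In this work we determine that loss, over all estimators and in the worst case over all targets with a finite variance. We obtain its order for every source. Relative to the variance of $\widehat M_n(u)$, it is always $o(n^{-1/2})$, and it is $O(1/n)$ exactly under an integral condition slightly weaker than $G(5u/2)<\infty$. In that case we give the limiting constant in closed form. The threshold moves from $5u/2$ to $4u$ if the estimator must be unbiased. Finally, when $u$ may grow with $n$, the max-domain of attraction of the source decides whether the loss vanishes uniformly.

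Section~\ref{sec:cv} defines the loss and the estimators that we use. Section~\ref{sec:main} contains the four theorems, and Section~\ref{sec:ex} applies them to three sources. The proofs are collected in the appendix.

\section{Control variates with an unknown coefficient}\label{sec:cv}

We observe $n\ge4$ i.i.d.\ copies of $(T,S)$. The law of $S$ is known and non-degenerate, and $u>0$ satisfies $G(2u)<\infty$. Put
\[
Y=\tilde T(u),\qquad Z=\frac{\tilde S(u)-G(u)}{\sqrt{G(2u)-G(u)^2}},\qquad a=-\operatorname{ess\,inf}Z\in(0,\infty).
\]
The optimal control variate estimator, which we call the oracle, is $\widehat M_n(u)-\cov(Y,Z)\,n^{-1}\sum_iZ_i$.

\begin{defin}[Minimax regret]\label{def:regret}
The minimax regret is the smallest excess over the oracle's variance reduction factor that can be guaranteed:
\[
R_n(u)=\inf_{\widehat M}\ \sup\left\{\frac{\E\big[(\widehat M-M(u))^2\big]}{\var\big(\widehat M_n(u)\big)}-\big(1-\corr(Y,Z)^2\big)\right\}.
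\]
The supremum is over all laws of $(T,S)$ with the given source marginal and $0<\var(Y)<\infty$. The infimum is over all measurable functions of the sample. We write $R_n^{\unb}(u)$ when it is restricted to estimators that are unbiased under all these laws.
\end{defin}

The choices $T=S$ and $\widehat M=\widehat M_n(u)$ show that $0\le R_n\le R_n^{\unb}\le1$. Auxiliary randomisation changes neither quantity, since it can be averaged out. Breaking ties at random, we may therefore write $S=F^{-1}(U)$, where $F^{-1}$ is the quantile function of $S$ and $U$ is observed and uniform on $(0,1)$. Then $Z=z(U)$ for a non-decreasing function $z$.

All our upper bounds are attained within the following family.

\begin{defin}[Damped control variates MGF estimator]\label{def:est}
A kernel is a function $K\in L^2((0,1)^2)$ with $\int_0^1K(x,x')\,dx'=0$. Take a kernel $K$, a damping function $\delta:(0,1)\to[0,1]$, a bounded function $h$ with $\int_0^1h=0$, and a number $\beta$. Let $B_{kl}=h(U_k)(Y_k-Y_l)$. The estimator $\widehat M^{D}_n(u)$ is the average, over all ordered quadruples $(i,j,k,l)$ of distinct indices, of
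\[
Y_k+\big(1-\delta(U_i)\big)\big(1-K(U_i,U_j)\big)\big(Y_i-Y_k-B_{kl}Z_i\big)-\beta B_{kl}.
\]
\end{defin}

This estimator is linear in the $Y_i$, and it is unbiased if $\delta=0$ and $\beta=0$. The choice $K(x,x')=z(x)z(x')$, with $\delta$, $h$ and $\beta$ equal to zero, is a symmetrised form of the splitting estimators discussed by \citet{Nelson}. We depart from it in three ways. The pilot slope $B_{kl}$ is fitted on the bulk of the source distribution. In the tail, $K$ is triangular, so that the coefficient applied to an observation is learned only from less extreme ones. Lastly, $\delta$ slightly lowers the weight of extreme residuals.

\section{Minimax behaviour of MGF control variate estimates}\label{sec:main}

The argument $u$ is fixed in Sections~\ref{sec:rate} to~\ref{sec:unb} and varies in Section~\ref{sec:ext}. We write $\E[X;A]$ for $\E[X\one_A]$. The central quantity is
\[
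J=\int_0^\infty\E[Z^2;Z>t]^2\,dt=\E\big[Z_+^2(Z'_+)^2\min(Z_+,Z'_+)\big],
\]
where $Z'$ is an independent copy of $Z$. It satisfies $t^5\,\PP(Z>t)^2\le J\le\E[Z_+^{5/2}]^2$ for all $t>0$. Hence $J$ is finite if $G(5u/2)<\infty$, and infinite if $G(v)=\infty$ for some $0<v<5u/2$.

\subsection{Optimal rate}\label{sec:rate}

\begin{theorem}\label{th:rate}
For every source and every $u>0$ with $G(2u)<\infty$, as $n\to\infty$,
\[
R_n(u)\asymp\Psi_n:=\frac1n\int_0^{\sqrt n}\E\big[Z^2;t<Z\le\sqrt n\big]^2\,dt+\E\big[Z^{3/2};Z>\sqrt n\big]^2,
\]
with constants depending only on the law of $Z$. In particular, $R_n(u)=o(n^{-1/2})$ always holds, and $R_n(u)=O(1/n)$ if and only if $J<\infty$.
\end{theorem}

See Section~\ref{pf:rate} for the proof. The exponent $5/2$ has the following informal explanation. Consider the source values $Z\approx t$, which have probability $p$, say. To exploit their correlation with the target, an estimator must give them random weights, with a variance of order $t^4p/n$. This is the fourth moment effect, and it amplifies any noise that the target has at these values. Damping the weights by the same amount cancels the amplification. The damping in turn shifts the weighted mean of $Z$, but only by $tp\cdot t^4p/n=(t^{5/2}p)^2/n$. The lower bound shows that this last cost cannot be avoided.

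\subsection{Optimal constant}\label{sec:const}

Let $I=(-1/\operatorname{ess\,sup}Z,\ 1/a)$, with $1/\infty=0$. Its closure $\bar I$ is the set of $c$ for which $1+cZ\ge0$ almost surely. For $c\in I$ and $t>0$, define
\[
\mu_j=\E\left[\frac{Z^j}{t+\mathrm{i}(1+cZ)}\right],\qquad
\phi_c(t)=t\operatorname{Re}\Big(\mu_2-\frac{\mu_1^2}{\mu_0}\Big),\qquad
\Phi(c)=\frac2\pi\int_0^\infty\big(\phi_c(t)-1-\log\phi_c(t)\big)\,dt.
\]

\begin{theorem}\label{th:const}
If $J=\infty$, then $nR_n(u)\to\infty$. If $J<\infty$, then
\[
\lim_{n\to\infty}nR_n(u)=r(u):=\sup_{c\in I}\Big(\sqrt{c^2+\Phi(c)}-|c|\Big)^2\in[1,\infty).
\]
Moreover, $r(u)=1$ if the skewness $\kappa=\E[Z^3]$ satisfies $|\kappa|\le2$, and $r(u)>1$ if $\kappa\in(2,\infty]$.
\end{theorem}

See Section~\ref{pf:const} for the proof. The constant $r(u)$ is the minimax counterpart of the Gaussian loss factor $(n-2)/(n-3)\approx1+1/n$. When the skewness is at most $2$ in absolute value, the Gaussian loss can be achieved against all targets, however non-linear, heteroscedastic or heavy-tailed. Least squares does not do this in general. If $\E[Y\mid S]$ is constant, the expansion of \citet[Eq.~(2.26)]{ZBC} gives it the constant
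\begin{equation}\label{eq:ls}
\E\big[(2+2\kappa Z-Z^2)\var(Y\mid S)\big]\big/\var(Y),
\end{equation}
which is close to $2+\kappa^2$ when the noise is concentrated near $Z=\kappa$.

\subsection{Unbiased estimators}\label{sec:unb}

Unbiasedness is one of the reasons given by \citet{BMBN} for preferring control variates to smoothing. Once the coefficient is unknown, it has a high price.

\begin{theorem}\label{th:unb}
For every $t>0$ with $n\PP(Z>t)\ge4$,
\[
nR_n^{\unb}(u)\ge\tfrac1{49}\,t^4\,\PP(Z>t).
\]
Moreover, $R_n^{\unb}(u)=O(1/n)$ if and only if $\sup_{t>0}t^4\,\PP(Z>t)<\infty$.
\end{theorem}

See Section~\ref{pf:unb} for the proof. The fourth moment obstacle thus applies to every unbiased estimator, and no form of sample splitting or cross-fitting removes it.

\subsection{Extremal regret}\label{sec:ext}

A source with $G(2u)<\infty$ cannot lie in the Fr\'echet max-domain of attraction. The other two domains behave differently.

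\begin{theorem}\label{th:ext}
\emph{(i)} If $S$ is in the Gumbel domain, then for every $u_0>0$, $R_n(u)\to0$ uniformly over all $u\ge u_0$ with $G(2u)<\infty$.

\emph{(ii)} If $S$ is in the Weibull domain, with endpoint $s^*$, let $\lambda=n\PP(S>s^*-1/u)$. There is a $u_0$ such that
\[
R_n(u)\asymp R_n^{\unb}(u)\asymp1/\lambda\qquad\text{uniformly over }u\ge u_0\text{ and }n\text{ with }\lambda\ge1.
\]
Along a sequence $u_n\ge u_0$, $R_n(u_n)\to0$ if and only if $\min(\lambda,1/\lambda)\to0$. In particular, $\liminf_n\sup_{u\ge u_0}R_n(u)>0$.
\end{theorem}

See Section~\ref{pf:ext} for the proof. Part (ii) covers the sources studied by \citet{BMBN}. For them, every estimator loses a fixed fraction of the baseline variance, for some target, when about one observation is expected within $1/u$ of the endpoint. In the Gumbel domain the variance of $\tilde S(u)$ never concentrates at this level of rarity. Note that a small regret is a comparison with the oracle. For very large $u$, the oracle itself may be inaccurate.

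\section{Examples}\label{sec:ex}

The calculations for this section are in Section~\ref{pf:ex}.

\paragraph{Two-point source.} If $S$ takes two values, the larger with probability $p\le1/2$, then
\[
r(u)=\max\Big\{1,\ (\sqrt2-1)^2\,\frac{1-p}{p}\Big\}.
\]
For least squares, \eqref{eq:ls} can equal $(1-p)/p$, which is about $5.8$ times larger when $p$ is small.

\paragraph{Exponential source.} If $S$ is standard exponential, then
\[
R_n(u)\asymp\begin{cases}
1/n&\text{if }0<u<2/5;\\
(\log n)/n&\text{if }u=2/5;\\
n^{3/2-1/u}&\text{if }2/5<u<1/2.
\end{cases}
\]
Unbiased estimators attain the rate $1/n$ only for $u\le1/4$. Beyond this value, their regret is at least of order $n^{4u-2}$.

\paragraph{Gaussian source.} If $S$ is standard normal, then as $u\to\infty$,
\[
r(u)\asymp u^{-1}\exp(7u^2/4),\qquad\text{whereas}\qquad\liminf_{n\to\infty}nR_n^{\unb}(u)\gtrsim u^{-1}\exp(4u^2).
\]

\section{Discussion}\label{sec:conclu}

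The instability described by \citet{BMBN} has two parts. The part due to fourth moments is unavoidable for unbiased estimators, but a small bias removes it. The remaining part is governed by moments of order $5/2$ and affects every estimator. Theorems~\ref{th:rate} to~\ref{th:unb} use the exponential transform only through the fact that $Z$ is bounded below. They apply equally to the estimation of any mean with one non-negative control of known law, such as a likelihood ratio or a size variable. Negative $u$ is handled by changing the signs of $T$ and $S$.

The regret is a worst case over all targets, and a particular target may be easier. Our estimators were designed for the proofs, and we have not tested them numerically. They use the whole law of the source, not just the number $G(u)$. The corresponding questions for several sources, or for a source law estimated from a finite additional sample, remain open.

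\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}

We drop $u$ from the notation and identify a function $y$ on $(0,1)$ with $y(U)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\PP)$, and $|A|$ is the Lebesgue measure of $A$. Numerical subscripts on random variables index observations, as in $K_{12}=K(U_1,U_2)$. For a kernel $K$ and a square-integrable random variable $f$, put
\[
(Kf)(x')=\E[K(U,x')f],\qquad v_K(x)=\int_0^1K(x,x')^2\,dx',\qquad\Gamma_K(f)=\tfrac12\E\big[(K_{12}f_1+K_{21}f_2)^2\big].
\]
Then $\|Kf\|\le\E[|f|\sqrt{v_K}]$ and $\Gamma_K(f)\le2\E[v_Kf^2]$. Any element of $L^2((0,1)^2)$ becomes a kernel after centring in $x'$. Centring does not change $\var(f-Kf)$ and does not increase $v_K$.

Let $m_c=1+cz$, and let $\cK$ be the convex set of kernels such that
\begin{equation}\label{eq:K}
\var(y-Ky)\le\var(y)-\langle y,z\rangle^2\qquad\text{for all }y\in L^2(0,1).
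\end{equation}
By conditioning on $U$, \eqref{eq:K} extends to all square-integrable random variables. It implies $K1=0$ and $Kz=z$. Hence $1\le\E[|z|\sqrt{v_K}]$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\E[m_cv_K]\ge1/\E[z^2/m_c]\qquad(K\in\cK,\ c\in I\cup\{0\}).
\end{equation}
We twice use the following minimax theorem \citep{Fan}. If $\mathcal X$ is convex, $\mathcal C\subset\mathbb R^d$ is compact and convex, and a real function on $\mathcal X\times\mathcal C$ is convex in its first argument and affine in its second, then $\inf_{\mathcal X}\max_{\mathcal C}=\max_{\mathcal C}\inf_{\mathcal X}$.

\subsection{Risk of the damped estimator}

The estimator $\widehat M_n^D$ commutes with affine maps of $Y$, so in all upper bounds we take $\E Y=0$ and $\|Y\|=1$. Put
\[
w=1-\delta,\quad\bar\delta=\E\delta,\quad\tau=\E[\delta z]-\beta,\quad b=\E[hY],\quad e=Y-bz,\quad f=we.
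\]
The oracle's factor is $1-\langle Y,z\rangle^2=\|e\|^2-\langle e,z\rangle^2$.

\begin{lemma}\label{lem:risk}
Suppose that $w^2v_K$ is bounded. The bias of $\widehat M_n^D$ is $-\langle\delta,e\rangle-\beta b$, and
\[
n\E\big[(\widehat M^D_n)^2\big]\le n\big(\langle\delta,e\rangle+\beta b\big)^2+\var\big(f-Kf+(\bar\delta+\tau h)Y\big)+\frac{\big(\sqrt{\Gamma_K(f)}+\sqrt2\,\Delta\big)^2}{n-1}+\frac{C\,\Xi}{n^2},
\]
where $C$ is universal and
\[
\Delta=\sd(w-Kw)+\|h\|_\infty\big(|\tau|+\sd(wz-K(wz))\big),\qquad\Xi=\E\big[w^2(1+v_K)(1+\|h\|_\infty^2z^2)\big].
\]
\end{lemma}

\begin{proof}
Let $\xi_{12}$ and $\zeta_{12}$ be $w_1(1-K_{12})$ and $w_1z_1(1-K_{12})$ minus their respective means. The summand in Definition~\ref{def:est} equals
\[
f_1(1-K_{12})-\beta b+\bar\delta Y_3+\tau(B_{34}-b)-Y_3\xi_{12}-(B_{34}-b)\zeta_{12}.
\]
We use the orthogonal decomposition of U-statistics \citep{Hoeffding}. The mean is $\E f-\beta b=-\langle\delta,e\rangle-\beta b$. The last two terms are products of independent centred factors, so they have no first-order part. The first-order component is therefore the centred sample mean of $f-Kf+(\bar\delta+\tau h)Y$.

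The second-order component is that of the U-statistic with summand
\[
g_{12}=-f_1K_{12}-\tau h_1Y_2-Y_1\,\overline{(w-Kw)}_2-(h_1Y_1-b)\,\overline{(wz-K(wz))}_2,
\]
where an overline denotes centring. Its variance is at most $\E[(g_{12}+g_{21})^2]/(2n(n-1))$, and the triangle inequality gives the third term of the bound.

The components of orders three and four come only from the two products. These have second moments at most $2\Xi$, so the components have variance at most $C\Xi/n^3$.
\end{proof}

\subsection{A triangular kernel}

Fix $x_0\in(0,1)$ with $z(x_0)>0$ and $q:=\int_{x_0}^1z^2\le10^{-4}$. Let $A_*=(x_0,1)$ and
\[
h_*=\big(z\one_{A_*^c}-\E[z\one_{A_*^c}]\big)/(1-q).
\]
This function is bounded and centred, and $\E[h_*z]=1$. When $h=h_*$, the quantities $|b|$ and $\|e\|$ are bounded uniformly in the target. Also $\E e=\E[h_*e]=0$, so that
\begin{equation}\label{eq:tail}
\langle e,z\rangle=\langle e,z\one_{A_*}\rangle.
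\end{equation}
For an interval $A=(x_0,x_1)\subset A_*$, let $K_A$ be the centred version of
\[
\frac{z(x)z(x')}{\sigma(x')}\one\{x_0<x<x'<x_1\},\qquad\sigma(x')=\frac1{16}+\int_{x_0}^{x'}z^2.
\]
The identity behind the next lemma is that of recursive residuals \citep{BDE,Khm}.

\begin{lemma}\label{lem:tri}
For all square-integrable $f$, $\var(f-K_Af)\le\|f\|^2-8\langle f,z\one_A\rangle^2$. Moreover, $v=v_{K_A}$ satisfies
\[
v(x)\le256\,\one_A(x)z(x)^2\int_x^{x_1}z^2,\qquad\E v\le128q^2,\qquad\E[zv]\le128\int_0^\infty\E\big[z^2;A\cap\{z>t\}\big]^2dt.
\]
\end{lemma}

\begin{proof}
Let $L(x)=\E[zf;x_0<U<x]$. The uncentred kernel maps $f$ to $g=\one_AzL/\sigma$, and
\[
2\langle f,g\rangle-\|g\|^2=\int_A\Big(\frac{2LL'}{\sigma}-\frac{L^2\sigma'}{\sigma^2}\Big)=\frac{L(x_1)^2}{\sigma(x_1)}\ge8L(x_1)^2.
\]
The pointwise bound follows from $\sigma\ge1/16$. Integrating it gives $\E[v;z>t]\le128\,\E[z^2;A\cap\{z>t\}]^2$. Take $t=0$, or integrate over $t>0$.
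\end{proof}

\subsection{Constraints on arbitrary estimators}

\begin{lemma}\label{lem:low}
\emph{(a)} Let $R=R_n+1/(n-1)$. There is a function $\epsilon\ge0$ with $\E[\epsilon z_+]\le aR+2\sqrt{R/n}$ such that, for all $t>0$ and $A\subset\{z>t\}$,
\[
\E[\epsilon z;A]\ge\tfrac1{25}\,\E[z^{3/2};A]^2\min(1,t^2/n).
\]
\emph{(b)} If $nR_n\to\rho<\infty$ along a subsequence, there is a $K\in\cK$ with $\E[m_cv_K]\le\rho+2|c|\sqrt\rho$ for all $c\in\bar I$. In particular, $\liminf nR_n\ge1$.
\end{lemma}

\begin{proof}
Let $R>R_n$ and $Q(Y)=(1+R)\var(Y)-\langle Y,z\rangle^2$. Some estimator $\widehat M$ has mean squared error at most $Q(Y)/n$ for every positive, non-constant $Y\in L^2$.

\emph{Step 1: reduction to linear estimators.} The use of Gaussian priors for this purpose is classical \citep{Pinsker,JN}. Let $W=(W_1,\dots,W_n)$ range over the Hilbert space of square-integrable functions of $(U_1,\dots,U_n)$. For bounded $y$ and measurable $A\subset(0,1)$, put
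\[
\Lambda_y(W)=n\E\Big[\Big(\frac1n\sum_iW_iy(U_i)-\E y\Big)^2\Big]-Q(y),\qquad
\Lambda_A(W)=\frac1n\sum_i\E[W_i^2;U_i\in A]-(1+R)|A|.
\]
These functions are convex, continuous and bounded below. We claim that some $W$ makes them all non-positive.

Suppose not. The set $\{\Lambda_{(0,1)}\le0\}$ is weakly compact, so the claim fails for a finite family that includes $\Lambda_{(0,1)}$. The maximum of this family is coercive and weakly lower semicontinuous, so it has a positive minimum. By the minimax theorem, some convex combination $\Lambda=\sum_y\pi_y\Lambda_y+\sum_A\pi_A\Lambda_A$ has $\inf\Lambda>0$. After a small perturbation, all the coefficients are positive.

With independent standard normal variables $\xi_y$ and $N$, consider
\[
Y=\sum_y\sqrt{\pi_y}\,\xi_y\,y(U)+\Big(\sum_A\pi_A\one_A(U)\Big)^{1/2}N.
\]
Here $\xi$ is a parameter, drawn once, and $N$ is drawn for each observation. Let $\bar Q$ be the prior mean of $Q(Y)$. The Bayes risk of $n^{-1}\sum W_iY_i$ for estimating $\E[Y\mid\xi]$ is $(\Lambda(W)+\bar Q)/n$. Given the $U_i$, the estimand and the observations are centred and jointly Gaussian, so the Bayes estimator has this linear form. Its weights are square-integrable, because its risk is finite and the noise variance is bounded below. The minimal Bayes risk thus exceeds $\bar Q/n$.

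On the other hand, clip the $Y_i$ to $[-k,k]$, add $k+1$, apply $\widehat M$, and subtract $k+1$. The form $Q$ is translation invariant and continuous on $L^2$. By the triangle inequality and dominated convergence, the Bayes risk of this estimator has limit superior at most $\bar Q/n$ as $k\to\infty$. This contradiction proves the claim.

\emph{Step 2: projections.} By convexity we may average over relabellings of the sample. Then $W_i$ is one fixed function of $U_i$ and of the other $U_j$, symmetric in the latter. Define
\[
w(x)=\E[W_1\mid U_1=x],\qquad K(x,x')=(n-1)\big(w(x)-\E[W_1\mid U_1=x,U_2=x']\big),
\]
and put $\delta=1-w$ and $\epsilon=1+R-w^2=R+2\delta-\delta^2$. The variance of a function of independent variables is at least the sum of the variances of its conditional means given each variable. Apply this to $W_1$ given $U_1$, noting that $\E[W_1^2\mid U_1]\le1+R$, and then to $n^{-1}\sum W_iy(U_i)$. We obtain
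\begin{gather}
v_K\le(n-1)\epsilon,\label{eq:N1}\\
n\langle\delta,y\rangle^2+\var(wy-Ky)\le(1+R)\var(y)-\langle y,z\rangle^2.\label{eq:N2}
\end{gather}
By \eqref{eq:N1}, $\epsilon\ge0$ and $w$ is bounded, so \eqref{eq:N2} extends to all $y\in L^2(0,1)$. Taking $y=1$ gives $\E\delta=0$, and hence $\E\delta^2\le R$. Taking $y=z$ gives $|\langle\delta,z\rangle|\le\sqrt{R/n}$. Since $\epsilon\le R+2\delta$,
\begin{equation}\label{eq:N3}
\E[m_c\epsilon]\le R+2|c|\sqrt{R/n}\qquad(c\in\bar I).
\end{equation}

\emph{Step 3: part (a).} The bound on $\E[\epsilon z_+]$ is \eqref{eq:N3} with $c=1/a$, since $z_+\le a+z$. Next,
\[
(\E[wy])^2=(\E y-\langle\delta,y\rangle)^2\le\frac n{n-1}(\E y)^2+n\langle\delta,y\rangle^2\le(1+R)(\E y)^2+n\langle\delta,y\rangle^2.
\]
Thus \eqref{eq:N2} yields $\langle y,z\rangle^2\le\E[\epsilon y^2]+2\langle wy,Ky\rangle$. Take $y=\sqrt z\,\one_A$, and write $H=\E[z^{3/2};A]$ and $\cE=\E[\epsilon z;A]$. We have $|w|\le2$, $\|y\|^2\le Ht^{-1/2}$ and $|A|\le Ht^{-3/2}$. By \eqref{eq:N1}, $\|Ky\|\le\sqrt{n|A|\cE}$. Hence $H^2\le\cE+4H\sqrt{n\cE}/t$, which forces $\cE\ge H^2\min(1,t^2/n)/25$.

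\emph{Step 4: part (b).} Take $R=R_n+n^{-2}$. By \eqref{eq:N1} and \eqref{eq:N3}, the kernels of Step 2 satisfy $\E[m_cv_K]\le\rho+2|c|\sqrt\rho+o(1)$. The case $c=0$ shows that a subsequence converges weakly in $L^2((0,1)^2)$. The functions $w$ are uniformly bounded and tend to $1$ in $L^2$. By weak lower semicontinuity, the limit kernel satisfies the stated bounds, and \eqref{eq:N2} passes to \eqref{eq:K}. The last claim follows from \eqref{eq:CS} with $c=0$.
\end{proof}

\subsection{Variational meaning of $\Phi$}

\begin{lemma}\label{lem:phi}
If $J<\infty$ and $c\in I$, then $\min_{K\in\cK}\E[m_cv_K]=\Phi(c)<\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: a matrix problem.} Let $A$ be a positive definite matrix, $\zeta$ a vector with $\|\zeta\|\le1$, and $\alpha(t)=\zeta^\top A^2(t^2+A^2)^{-1}\zeta$. We show that
\begin{equation}\label{eq:mat}
\min\big\{\tr(LAL^\top):\|y-Ly\|^2\le\|y\|^2-\langle y,\zeta\rangle^2\ \ \forall y\big\}=\frac2\pi\int_0^\infty\big(-\log(1-\alpha)-\alpha\big)\,dt.
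\end{equation}
Let $B=(\mathrm{Id}-\zeta\zeta^\top)^{1/2}$. The feasible matrices are $L=\mathrm{Id}-VB$ with $V$ a contraction. Write the polar decomposition $AB=ON$, with $O$ orthogonal and $N=(BA^2B)^{1/2}$. Since $N^2\succeq(BAB)^2$, operator monotonicity of the square root gives $N\succeq BAB$. Expanding both sides shows that
\[
\tr(LAL^\top)=\tr(A+BAB-2N)+\tr\big((V-O)N(V-O)^\top\big)+\tr\big((\mathrm{Id}-V^\top V)(N-BAB)\big).
\]
The last two terms are non-negative and vanish at $V=O$. The minimum is therefore $2(\tr A-\tr N)-\zeta^\top A\zeta$.

The matrix $N^2$ has the same eigenvalues as $A^2-A\zeta\zeta^\top A$, so $\det(t^2+N^2)/\det(t^2+A^2)=1-\alpha(t)$. Formula \eqref{eq:mat} now follows from $\int_0^\infty\log\frac{t^2+x^2}{t^2+y^2}\,dt=\pi(x-y)$ for $x,y\ge0$, and from $\int_0^\infty\alpha=\frac\pi2\zeta^\top A\zeta$.

\emph{Step 2: discretisation.} Let $P_k$ be the conditional expectation given the dyadic interval of length $2^{-k}$ that contains $U$. Let $E_k$ be the space of centred step functions at this level, and $z_k=P_kz$. Given a positive step function $m^{(k)}$, apply Step 1 on $E_k$ with $\zeta=z_k$ and $Ag=m^{(k)}g-\E[m^{(k)}g]$. Denote the resulting function by $\alpha_k$ and the minimum by $\Phi_k$.

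Let $\mu_{j,k}=\E[z_k^j/(t+\mathrm im^{(k)})]$. The centred solution of $(t+\mathrm iA)g=z_k$ is $g=(z_k-\mu_{1,k}/\mu_{0,k})/(t+\mathrm im^{(k)})$. Hence
\[
\alpha_k(t)=\|z_k\|^2-t\operatorname{Re}\E[z_kg]=\|z_k\|^2-t\operatorname{Re}\big(\mu_{2,k}-\mu_{1,k}^2/\mu_{0,k}\big).
\]
Since $z_k\to z$ in $L^2$ and $\operatorname{Re}\mu_0>0$, we have $\alpha_k(t)\to1-\phi_c(t)$ whenever $m^{(k)}\to m_c$ almost everywhere.

\emph{Step 3: lower bound.} As $\inf m_c>0$, we may take $m^{(k)}=1/P_k(1/m_c)$. For $K\in\cK$, the restriction $L$ of $P_kK$ to $E_k$ is feasible in \eqref{eq:mat}. Let $(g_j)$ be an orthonormal basis of $E_k$, and $K^*$ the adjoint of $K$. Since $K1=0$, we have $L^\top g_j=P_kK^*g_j$. The conditional Cauchy--Schwarz inequality and Bessel's inequality give
\[
\Phi_k\le\sum_j\E\big[m^{(k)}(P_kK^*g_j)^2\big]\le\sum_j\E\big[m_c(K^*g_j)^2\big]\le\E[m_cv_K].
\]
By Fatou's lemma, $\Phi(c)\le\E[m_cv_K]$.

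\emph{Step 4: upper bound.} Now take $m^{(k)}=1+cz_k$. For every $g\in E_k$, $\sqrt{\alpha_k(t)}\le\|z_k-g\|+\|m^{(k)}g\|/t$. Let $g$ be the centred version of $z_k\one\{|z_k|\le t\}$. Since $x\mapsto x^4/(t^2+x^2)$ is convex,
\[
\alpha_k(t)\le C\Big(\frac1{t^2}+\E\frac{z_k^4}{t^2+z_k^2}\Big)\le C\Big(\frac1{t^2}+\E\frac{Z^4}{t^2+Z^2}\Big),
\]
with $C$ depending only on $c$. This envelope tends to zero as $t\to\infty$. It is square-integrable on $[1,\infty)$, because
\[
\int_0^\infty\Big(\E\frac{Z^4}{t^2+Z^2}\Big)^2dt=\frac\pi2\,\E\frac{|ZZ'|^3}{|Z|+|Z'|}\le\frac\pi2(J+a).
\]
Choose $t_0\ge1$ with $\alpha_k(t)\le1/2$ for all $k$ and $t\ge t_0$. For $t\ge t_0$, the integrand in \eqref{eq:mat} is at most $\alpha_k^2$. For $t\le t_0$, the definition of $\alpha_k$ gives $1-\alpha_k(t)\ge(t/t_0)^2(1-\alpha_k(t_0))\ge t^2/(2t_0^2)$. By dominated convergence, $\Phi_k\to\Phi(c)<\infty$.

Let $L_k$ attain \eqref{eq:mat}, and let $K^{(k)}$ be the step kernel of $y\mapsto L_k(P_ky-\E y)$. Then $\E[m_cv_{K^{(k)}}]=\Phi_k$, and $K^{(k)}$ satisfies \eqref{eq:K} with $z_k$ in place of $z$. These kernels are bounded in $L^2$. Any weak limit point $K$ belongs to $\cK$ and has $\E[m_cv_K]\le\Phi(c)$.
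\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}: order of the regret}\label{pf:rate}

Write $D=\{z>\sqrt n\}$ and $H=\E[z^{3/2};D]$, so that $\Psi_n=J_n/n+H^2$, where $J_n$ is the integral in the statement. We have $J_n\uparrow J>0$, so $1/n=O(\Psi_n)$. Also $J_n=o(\sqrt n)$ and $H^2\le n^{-1/2}\E[z^2;D]^2\le J/n$. The last sentence of the theorem therefore follows from $R_n\asymp\Psi_n$.

\emph{Lower bound.} For $j\ge0$, put $t_j=2^{-j}\sqrt n$, $A_j=\{t_j/2<z\le t_j\}$ and $\nu_j=\E[z^2;A_j]$. Lemma~\ref{lem:low}(a), applied to the disjoint sets $D$ and $A_j$, gives
\[
aR+2\sqrt{R/n}\ge\frac{H^2}{25}+\frac1{100n}\sum_jt_j\nu_j^2.
\]
By Young's convolution inequality,
\[
J_n\le\sum_j\frac{t_j}2\Big(\sum_{i\le j}\nu_i\Big)^2=\frac12\sum_j\Big(\sum_{i\le j}2^{-(j-i)/2}\sqrt{t_i}\,\nu_i\Big)^2\le6\sum_jt_j\nu_j^2.
\]
Therefore
\begin{equation}\label{eq:low}
\Psi_n\le600\big(aR+2\sqrt{R/n}\big),\qquad R=R_n+1/(n-1).
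\end{equation}
Here $\sqrt{R/n}\le R$, and $R=O(R_n)$ by Lemma~\ref{lem:low}(b).

\emph{Upper bound.} For large $n$, let $A=A_*\setminus D$, which is an interval. Take $h=h_*$, $\beta=0$, $K=K_A$ and
\[
\delta=\frac{24\,v_K}n\,\one_A+\min\big(1,24H\sqrt z\big)\one_D.
\]
Lemma~\ref{lem:tri} gives $\delta\le6144q<1$ on $A$, and $\tau=\E[\delta z]\le3072\,\Psi_n$. Since $H\le qn^{-1/4}$ and $\E[\sqrt z;D]\le qn^{-3/4}$, it also gives $n\bar\delta\le3096q^2\le1/4$. Moreover $\Delta=O(1)$, and $\Xi=O(n)$ because $z^2\le n$ on $A$.

Put $\cE=\E[\delta e^2]$. Then
\[
n\langle\delta,e\rangle^2\le n\bar\delta\,\cE\le\frac\cE4,\qquad\|f\|^2\le\|e\|^2-\cE,\qquad\frac{2\Gamma_K(f)}{n-1}\le\frac6n\E[v_Kf^2]\le\frac\cE4.
\]
Lemmas~\ref{lem:risk} and~\ref{lem:tri} now yield, uniformly in the target,
\begin{equation}\label{eq:up}
n\E\big[(\widehat M_n^D)^2\big]\le\|e\|^2-\cE/2-8\langle f,z\one_A\rangle^2+O(\Psi_n).
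\end{equation}
By \eqref{eq:tail}, $\langle e,z\rangle=\langle f,z\one_A\rangle+\langle e,\delta z\one_A+z\one_D\rangle$. By the Cauchy--Schwarz inequality, the square of the last term is at most
\[
\cE\big(\E[\delta z^2;A]+\E[z^2/\delta;D]\big)\le\cE\,(q+1/24).
\]
Hence $\langle e,z\rangle^2\le2\langle f,z\one_A\rangle^2+\cE/2$. The right side of \eqref{eq:up} is thus at most $\|e\|^2-\langle e,z\rangle^2+O(\Psi_n)$. \qed

\subsection{Proof of Theorem~\ref{th:const}: limit of $nR_n(u)$}\label{pf:const}

The case $J=\infty$ follows from Theorem~\ref{th:rate}, so assume $J<\infty$. Put $\|K\|_*^2=\E[(1+|z|)v_K]$. For $c\in I$ we have $m_c\asymp1+|z|$. By Lemma~\ref{lem:phi}, the convex set $\cK_*=\{K\in\cK:\|K\|_*<\infty\}$ is then non-empty. So $\Phi$ is bounded on $I$, and $r$ is finite. Note that $r$ is the least $\rho\ge0$ with $\Phi(c)\le\rho+2|c|\sqrt\rho$ on $I$. Lemmas~\ref{lem:low}(b) and~\ref{lem:phi} give $\liminf nR_n\ge r$. We now fix $r'>r$ and prove $\limsup nR_n\le r'$.

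\emph{Step 1: one kernel for all $c$.} The infimum of $\E[m_cv_K]-2c\beta$ over $(K,\beta)\in\cK_*\times[-\sqrt r,\sqrt r]$ is concave in $c\in\bar I$. On $I$ it equals $\Phi(c)-2|c|\sqrt r\le r$, so it is at most $r$ on $\bar I$. By the minimax theorem, there are $K^\circ\in\cK_*$ and $|\beta^\circ|\le\sqrt r$ such that
\[
p_0+cp_1>0\ \text{ for all }c\in\bar I,\qquad\text{where }p_0=r'-\E v_{K^\circ},\quad p_1=2\beta^\circ-\E[zv_{K^\circ}].
\]
It follows that $p_0>0$ and that $p_1/p_0$ lies strictly between the essential infimum and supremum of $z$. Combining the indicators of two short dyadic intervals at the ends of $(0,1)$, we obtain a step function $s\ge0$ with $\E s=p_0$ and $\E[sz]=p_1$.

\emph{Step 2: the estimator.} Fix $0<\eta\le1/256$. Below, constants in $O(\cdot)$ do not depend on $\eta$, whereas $C_\eta$ and $o(1)$ may. All bounds hold for large $n$, uniformly in the target.

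Lemma~\ref{lem:tri} gives $\|K_{A_*}\|_*<\infty$. Approximate $K'=(1-\eta)K^\circ+\eta K_{A_*}$ within $\eta^2$ in $\|\cdot\|_*$ by a dyadic step kernel. Let $P=P_k$, at a level that resolves this kernel and $s$, and let $K_P$ be the kernel of $y\mapsto Py-\E y$. Choose $\eta'\in(0,\eta]$ with $\eta'\|K_P\|_*\le\eta$, and put $K=(1-\eta')K'+\eta'K_P$. Then $K=K^{\sharp}+K^{\flat}$, where $K^\sharp$ is a step kernel, $\|K^\sharp-K^\circ\|_*=O(\eta)$ and $\|K^\flat\|_*\le\eta^2$. By convexity, \eqref{eq:K} and Lemma~\ref{lem:tri},
\begin{equation}\label{eq:slack}
\var(f-Kf)\le\|f\|^2-(1-2\eta)\langle f,z\rangle^2-6\eta\langle f,z\one_{A_*}\rangle^2-\eta'\|Pf\|^2.
\end{equation}
Write $v^\sharp=v_{K^\sharp}$ and $v^\flat=v_{K^\flat}$, and define
\[
2d=(1+3\eta)v^\sharp+s+\eta^{-2}v^\flat,\qquad\delta=\frac d{n+d},\qquad\beta=\E[\delta z],\qquad h=h_*.
\]
Then $\tau=0$, $n\delta e=df$, $2n\bar\delta\le2\E d=r'+O(\eta)$ and $n\beta\to\E[dz]=\beta^\circ+O(\eta)$. Since $v_K\le4d$, the function $w^2v_K/n$ is at most $1$ and tends to zero pointwise. So Lemma~\ref{lem:risk} applies, and $\Xi=o(n)$. Since $K^\circ1=0$ and $K^\circ z=z$, we have $\Delta=O(\eta)$.

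\emph{Step 3: the risk.} Put
\[
\ell=\langle e,z\rangle,\qquad\omega=|\ell|+\|Pf\|=O(1),\qquad\cE=n\big(\|e\|^2-\|f\|^2\big)=\E\big[(2d+d^2/n)f^2\big].
\]
We multiply the bound of Lemma~\ref{lem:risk} by $n$ and treat its terms in turn.

For the bias, $d$ is a step function plus a non-negative function with mean at most $\eta^2$. Hence $|\langle d,f\rangle|\le C_\eta\omega+\eta\sqrt\cE$. The inequality $(x+y)^2\le2\eta^{-1/2}x^2+(1+\sqrt\eta)y^2$ gives
\begin{equation}\label{eq:t1}
\big(\langle d,f\rangle+n\beta b\big)^2\le rb^2+O(\sqrt\eta)+\eta\cE/4+C_\eta\omega.
\end{equation}

For the first-order term, let $\vartheta=\E|\delta ez|$. By the Cauchy--Schwarz inequality and dominated convergence, $\vartheta\le\|e\|\,\|\delta z\|=o(1)$ and $n\vartheta^2\le\cE\,\E[dz^2/(2n+d)]=o(1)\cE$. By \eqref{eq:tail}, both inner products in \eqref{eq:slack} are within $\vartheta$ of $\ell$, so their squares are at least $\ell^2-2|\ell|\vartheta$. Using $4|\ell|\vartheta\le2\eta\ell^2+2\vartheta^2/\eta$, we get
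\begin{equation}\label{eq:t2}
n\big(\var(f-Kf)-\|e\|^2+\ell^2\big)\le-(1-o(1))\cE-n\eta'\omega^2/2.
\end{equation}
Next, $\langle f,Y\rangle\le\|e\|^2+|b|(|\ell|+\vartheta)$ and $\|Kf\|\le C_\eta\|Pf\|+\eta^2\|f\|$. The contribution of $\bar\delta Y$ to the first-order term is therefore
\begin{equation}\label{eq:t3}
2n\bar\delta\langle f-Kf,Y\rangle+n\bar\delta^2\le r'\|e\|^2+O(\eta)+C_\eta\omega+o(1).
\end{equation}

For the second-order term, we have
\[
\sqrt{\Gamma_K(f)}\le\sqrt{\Gamma_{K^\sharp}(f)}+\sqrt{2\E[v^\flat f^2]},\qquad
\Gamma_{K^\sharp}(f)=\E[v^\sharp f^2]+\E[K^\sharp_{12}K^\sharp_{21}f_1f_2].
\]
The last expectation is at most $C_\eta\|Pf\|^2$, because $K^\sharp$ is a step kernel. Using $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$,
\begin{align}
\frac n{n-1}\big(\sqrt{\Gamma_K(f)}+\sqrt2\Delta\big)^2&\le\E\big[\big((1+2\eta)v^\sharp+9v^\flat/\eta\big)f^2\big]+O(\eta)+C_\eta\omega\nonumber\\
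&\le(1-\eta/2)\cE+O(\eta)+C_\eta\omega.\label{eq:t4}
\end{align}

Add \eqref{eq:t1}--\eqref{eq:t4}. The total coefficient of $\cE$ is negative for large $n$, and $b^2+\|e\|^2=1-2b\ell$. Hence
\[
nR_n\le r'+O(\sqrt\eta)+o(1)+\sup_{\omega\ge0}\big(C_\eta\omega-n\eta'\omega^2/2\big)=r'+O(\sqrt\eta)+o(1).
\]
Letting $n\to\infty$, then $\eta\downarrow0$, then $r'\downarrow r$ proves that $nR_n\to r$. By Lemma~\ref{lem:low}(b), $r\ge1$.

\emph{Step 4: skewness.} The kernel $z(x)z(x')$ belongs to $\cK$. If $|\kappa|\le2$, it gives $\Phi(c)\le1+c\kappa\le1+2|c|$, so $r=1$. In the other direction, \eqref{eq:CS} gives
\[
\Phi(c)\ge\big(1-c\,\E[z^3/m_c]\big)^{-1}\ge1+c\,\E[z^3/m_c],
\]
and $\E[z^3/m_c]\to\kappa$ as $c\downarrow0$. If $\kappa>2$, then $\Phi(c)>1+2c$ for small $c>0$, so $r>1$. \qed

\subsection{Proof of Theorem~\ref{th:unb}: unbiased estimators}\label{pf:unb}

Let $\widehat M$ be unbiased, with regret at most $R$. Put $A=\{Z>t\}$, $p=\PP(A)$ and $N=\#\{i:Z_i>t\}$. Under $\PP_\theta$, $|\theta|<1$, let $Y=2+V$, where $V$ is $\one_A$ times an independent sign with mean $\theta$. The likelihood ratio with respect to $\PP_0$ is $L_\theta=\prod_i(1+\theta V_i)$.

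The statistic $X=\widehat M-\widehat M_n$ has $\E_\theta X=0$ for all $\theta$. Differentiate this identity and use $V/(1+\theta V)=(V-\theta\one_A)/(1-\theta^2)$. This gives $\E_\theta[X\sum_iV_i]=\theta\,\E_\theta[X(N-np)]$. Now $\var_\theta(Y)\le p$ and $|\cov_\theta(Y,Z)|\ge|\theta|tp$, so the regret bound implies
\begin{equation}\label{eq:unb}
n\E_\theta X^2+2\theta\,\E_\theta[X(N-np)]\le Rp-\theta^2t^2p^2.
\end{equation}
In particular, $\E_0X^2\le Rp/n$.

Take $\theta=(np)^{-1/2}\le1/2$. Tilting $N$ by $(1+\theta^2)^N$ gives a binomial law with success probability in $[p,p+1/n]$. Hence
\[
\E_0\big[L_\theta^2(N-np)^2\big]=\E\big[(1+\theta^2)^N(N-np)^2\big]\le(1+1/n)^n(np+2)\le9np.
\]
By the Cauchy--Schwarz inequality, $|\E_\theta[X(N-np)]|\le3p\sqrt R$. With $x=\sqrt R/\theta$, \eqref{eq:unb} then gives $t^2p\le x^2+6x$. Since $t^2p\le1$, this forces $x\ge t^2p/7$, that is, $nR\ge t^4p/49$.

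This proves the inequality and the necessity of the tail condition. Conversely, the tail condition implies that $t^2\,\E[Z^2;Z\ge t]$ is bounded, so $v_{K_{A_*}}$ is bounded by Lemma~\ref{lem:tri}. Take $\delta=0$, $\beta=0$, $h=h_*$ and $K=K_{A_*}$. The estimator is unbiased. Lemmas~\ref{lem:risk} and~\ref{lem:tri} and \eqref{eq:tail} bound $n$ times its variance by $\|e\|^2-8\langle e,z\rangle^2+O(1/n)$. \qed

\subsection{Proof of Theorem~\ref{th:ext}: large values of $u$}\label{pf:ext}

We first prove that, with a universal constant $C$ and for all $\eta>0$,
\begin{equation}\label{eq:crude}
R_n^{\unb}\le C\|z\|_\infty^2/n,\qquad R_n\le C\big(\eta+n\PP(|Z|>\eta\sqrt n)+1/n\big).
\end{equation}
Both bounds use Lemma~\ref{lem:risk} with $h=0$ and $\beta=0$. For the first, take $\delta=0$ and $K=z(x)z(x')$.

For the second, let $D=\{|z|>\eta\sqrt n\}$, $\delta=\one_D$ and $\tilde z=z\one_{D^c}$. Let $K$ be the centred version of $\tilde z(x)\tilde z(x')/(\|\tilde z\|^2+\eta)$. Then $v_K\le\eta n/4$, $\E v_K\le1$ and $n\langle\delta,Y\rangle^2\le n|D|$. Finally, by the Cauchy--Schwarz inequality,
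\[
\var(f-Kf)\le1-\|Y\one_D\|^2-\frac{\langle Y,\tilde z\rangle^2}{\|\tilde z\|^2+\eta}\le1-\frac{\langle Y,z\rangle^2}{1+\eta}\le1-\langle Y,z\rangle^2+\eta.
\]

\emph{Gumbel domain.} Take any sequence $u_n\ge u_0$ with $G(2u_n)<\infty$, and let $X_n=\tilde S(u_n)/\sd(\tilde S(u_n))$. By log-convexity of $G$, the ratio $G(u)^2/G(2u)<1$ is non-increasing in $u$. So $\E X_n^2\le C_0$ for some constant $C_0$. As $Z=X_n-\E X_n$, by \eqref{eq:crude} it suffices to show that $n\PP(X_n>\eta\sqrt n)\to0$ for each $\eta>0$.

Let $g_n(y)$ be the $(1-y/n)$-quantile of $X_n/\sqrt n$. It suffices in turn to show that $g_n(y)\to0$ for each $y>0$. The function $g_n$ is non-increasing and $\int_0^ng_n^2\le C_0$, so $g_n(y)^2\le C_0/y$. In the Gumbel domain there are $a_n>0$ such that
\[
\big(F^{-1}(1-y/n)-F^{-1}(1-1/n)\big)/a_n\to-\log y\qquad(y>0)
\]
\citep[Theorem~1.1.6]{dHF}. Passing to subsequences, assume that $u_na_n\to l\in[0,\infty]$. If $l=\infty$, then $g_n(y)/g_n(y/2)\to0$, so $g_n(y)\to0$. If $l<\infty$, then $g_n(y)/g_n(1)\to y^{-l}$. No power function is square-integrable on $(0,\infty)$, so Fatou's lemma forces $g_n(1)\to0$, and again $g_n(y)\to0$.

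\emph{Weibull domain.} The function $p=p(u)=\PP(S>s^*-1/u)$ is regularly varying with a negative index. By Karamata's theorem for Laplace transforms \citep[Section~1.7]{BGT}, $G(u)\asymp\exp(us^*)p(u)$, an estimate also used by \citet{BMBN}. Hence $\var(\tilde S(u))\asymp\exp(2us^*)p$. For large $u$, with constants now depending on the source, it follows that
\[
a\le C\sqrt p,\qquad|Z|\le C/\sqrt p,\qquad Z>1/(C\sqrt p)\ \text{ on }\{S>s^*-1/u\}.
\]
Apply Lemma~\ref{lem:low}(a) to the last event and divide by $\sqrt p$. This gives $\min(1,1/\lambda)\lesssim R+\sqrt{R/\lambda}$, and thus
\[
R_n+1/(n-1)\gtrsim\min(\lambda,1/\lambda).
\]
If $\lambda\ge1$ and $u_0$ is large enough, the term $1/(n-1)\le2p/\lambda$ can be absorbed. The first bound in \eqref{eq:crude} gives $R_n^{\unb}\lesssim1/\lambda$. Since $\E|Z|\le2a$, Markov's inequality gives $n\PP(|Z|>\eta\sqrt n)\lesssim\sqrt\lambda/\eta$. The second bound in \eqref{eq:crude} then shows that $R_n\lesssim\lambda^{1/4}+1/n$. Finally, regular variation allows us to choose $u_n$ with $\lambda\to1$. \qed

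\subsection{Calculations for Section~\ref{sec:ex}}\label{pf:ex}

\emph{Two-point source.} Here $z^2=1+\kappa z$, with $\kappa=1/a-a$ and $a^2=p/(1-p)$. The centred version of $m_cz$ is $(1+c\kappa)z$. As in Step 2 of Lemma~\ref{lem:phi}, this gives $\phi_c(t)=t^2/(t^2+(1+c\kappa)^2)$, so $\Phi(c)=1+c\kappa$. If $\kappa>2$, that is, if $1/a>1+\sqrt2$, the supremum in Theorem~\ref{th:const} is approached as $c\uparrow1/a$, where $\Phi(c)\to1/a^2$. Otherwise $r=1$.

\emph{Exponential source.} Here $\PP(Z>t)\asymp t^{-1/u}$ for large $t$. Insert this in Theorem~\ref{th:rate}, and in Theorem~\ref{th:unb} with $t\asymp n^u$.

\emph{Gaussian source.} Here $a\asymp\exp(-u^2/2)$ and $I=(0,1/a)$. Put $V=\exp(uS-u^2)$. For $u\ge1$ we have $Z_+\le2V$, and $Z\ge V/2$ when $V\ge2$. Tilting by $V^2$ shifts $S$ by $2u$, so
\[
\E\big[V^2(V')^2\min(V,V')\big]=\E\exp\big(u^2+u\min(S,S')\big)\asymp u^{-1}\exp(5u^2/4).
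\]
The event $\min(V,V')<2$ contributes at most $2$, so $J$ has the same order. By \eqref{eq:low}, $J\le600\big(a(r+1)+2\sqrt{r+1}\big)$. Since $aJ\to\infty$, this gives $r\gtrsim J/a$.

For the reverse bound, let $\sigma(x)=\int_0^xz^2$, choose $x_*$ with $\sigma(x_*)=1/2$, and put
\[
K^0(x,x')=z(x)z(x')\,\one\{x<x'\vee x_*\}/\sigma(x'\vee x_*).
\]
On $(0,x_*)$ this is the projection on $z\one_{(0,x_*)}$, and on $(x_*,1)$ the computation of Lemma~\ref{lem:tri} applies. Together they give $\|y-K^0y\|^2=\|y\|^2-\langle y,z\rangle^2$. Also $v_{K^0}\le8z^2(1-\sigma)$, so $\E v_{K^0}\le4$ and $\E[z_+v_{K^0}]\le4J$. Centring $K^0$ in both variables gives a kernel $K\in\cK$ with $v_K\le2v_{K^0}+8$. As $\E z_+\le a$, we conclude that $r\le\sup_I\Phi\le24+8J/a$.

The bound for unbiased estimators is Theorem~\ref{th:unb} with $\{Z>t\}=\{S>4u\}$, for which $t\asymp\exp(3u^2)$.

\end{document}
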